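# Distributed multi-task learning with matrix sparsity regularization: a cubic rate and a matching lower bound in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies how fast $K$ tasks stored on $K$ machines can be learned jointly under the sum of an $\ell_{2,1}$-norm and a squared Frobenius norm. Without smoothness of the losses, the accelerated method of Zhou, Chen and Pan has error $O(1/T^2)$ after $T$ rounds of communication. For convex losses and a dual solution of bounded norm, we show that the optimal rate in high dimension is $\min\{1/T^2,\sqrt K/T^3\}$, with no logarithmic gap. The upper bound holds in every dimension and is attained by a reweighting method with exact local solves. The lower bound holds for $K\ge2$ and every randomized protocol with $B$-bit messages. It requires the number of features and the normalized squared bound on the dual solution to be at least of order $T^3\log(2BT)$, and it does not restrict the number or the norms of the training instances. In this regime, the quadratic rate is optimal up to order $\sqrt K$ rounds and suboptimal beyond.

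**Keywords** Distributed learning · Multi-task learning · Lower bounds · Acceleration

## 1 Introduction

In feature-based multi-task learning (MTL), an $\ell_{2,1}$-norm on the weight matrix encourages the tasks to select the same features (Obozinski et al. 2010). When each task keeps its data on its own machine, this regularizer is the only reason to communicate. Zhou et al. (2020) added a squared Frobenius norm to it and proposed an accelerated distributed method for the dual problem. For Lipschitz continuous losses, their method improves the $O(1/T)$ rate of COCOA+ (Ma et al. 2015) to $O(1/T^2)$.

One may expect the quadratic rate to be final. It is also the rate of accelerated COCOA+ (Ma et al. 2017) and of accelerated splitting methods with one strongly convex term (Chambolle and Pock 2011; Beck and Teboulle 2014). Moreover, it matches the lower bound of Arjevani and Shamir (2015), which Zhou et al. use as their benchmark. However, that bound concerns machines that must agree on a single model. In MTL the machines interact only through the norms of the rows of the weight matrix.

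In this paper, we determine how much this weaker coupling helps. Let $\tau$ and $\nu$ be the weights of the two regularizers, let $d$ be the number of features, and let $G$ bound the norm of a dual solution. We have two main contributions: (1) For arbitrary convex losses, we give a method with exact local solves whose error after $T$ rounds is

$$O\Big(\frac{G^2}{\nu}\cdot\frac{\min\{\sqrt K,T\}}{T^3}\Big).$$

Each worker sends and receives $d$ numbers per round, as in Zhou et al. (2020). For a fixed number of tasks, the number of rounds for accuracy $\epsilon$ drops from order $\epsilon^{-1/2}$ to order $\epsilon^{-1/3}$. (2) We prove a matching lower bound, with $G^2$ replaced by $\min\{G^2,\tau^2d\}$ in both bounds. It applies when $K\ge2$ and $\min\{d,G^2/\tau^2\}$ is at least of order $T^3\log(2BT)$, where $B$ is the message length in bits. Messages and local computations are arbitrary, so the bound covers every form of acceleration, compression and feature screening. The hard local problems have very large descriptions, as discussed in Remark 3.

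To our knowledge, no worst-case rate faster than $1/T^2$ and no matching lower bound on the number of rounds was known for this problem. The multi-round bounds of Arjevani and Shamir (2015), and the recent bounds of Luo et al. (2026) for distributed saddle problems, restrict the iterates by span conditions. Vempala et al. (2020) and Ghadiri et al. (2024) allow arbitrary messages, but they study the total number of bits for problems with one shared solution. Our proofs use several existing ideas. The method combines the variational form of the $\ell_{2,1}$-norm (Argyriou et al. 2008), smoothing (Nesterov 2005), and acceleration through optimistic prediction (Wang and Abernethy 2018). Weights that only increase have produced cube-root iteration counts for flow and regression problems (Christiano et al. 2011; Ene and Vladu 2019). The lower bound uses round elimination (Miltersen et al. 1998) in the manner of Alon et al. (2015), who hide one joint instance among private instances with the same marginal law. The new ingredients are the weight schedule analyzed in Lemma 3 and the decoy construction of Lemma 5.

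## 2 Notation and preliminaries

For $\mathbf W\in\mathbb R^{d\times K}$, we write $\mathbf w^k$ for its $k$th column and $\mathbf W_{j\cdot}$ for its $j$th row.

- $[m]=\{1,\dots,m\}$, $[x]_+=\max(x,0)$, and $\mathbf 1$ is the all-ones vector.
- $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\mathbf W\|_{2,1}=\sum_j\|\mathbf W_{j\cdot}\|$.
- $\mathrm{shr}_r(\mathbf x)=[1-r/\|\mathbf x\|]_+\mathbf x$, with $\mathrm{shr}_r(\mathbf 0)=\mathbf 0$. It acts on matrices row by row.
- $\mathrm{clip}$ projects each entry onto $[-5,5]$, and $\mathrm{hub}(x)=\int_0^x\mathrm{clip}(y)\,dy$.
- $f^*$ is the convex conjugate of $f$. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz.

**Lemma 1** (Mitzenmacher and Upfal 2005; Cover and Thomas 2006; Hoffman 1952)

*(a) If $X$ is a sum of independent Bernoulli variables and $\mathbb EX\le b$, then $\Pr[X\ge2b]\le e^{-b/3}$.*

*(b) Total variation distance and Kullback–Leibler divergence satisfy $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.*

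*(c) If $\mathscr C=\{\mathbf w:\langle\mathbf x_i,\mathbf w\rangle\le y_i,\ i\in[m]\}$ is nonempty, there is a constant $C$ such that $\mathrm{dist}(\mathbf w,\mathscr C)\le C\sum_i[\langle\mathbf x_i,\mathbf w\rangle-y_i]_+$ for all $\mathbf w$.*

## 3 Problem setup

Worker $k\in[K]$ holds a convex function $F_k:\mathbb R^d\to\mathbb R$. With $F(\mathbf W)=\sum_kF_k(\mathbf w^k)$ and $\tau,\nu>0$, we consider

$$\min_{\mathbf W}\Big\{P(\mathbf W)=F(\mathbf W)+\tau\|\mathbf W\|_{2,1}+\frac\nu2\|\mathbf W\|^2\Big\}.\tag{1}$$

Its minimizer is $\mathbf W_\star$ and its value is $P_\star$. The formulation of Zhou et al. (2020) is the case $\tau=\lambda\rho$, $\nu=\lambda(1-\rho)$ and $F_k(\mathbf w)=\frac1n\sum_if_{ki}(\langle\mathbf x_i^k,\mathbf w\rangle)$, where $n$ is the total number of training instances. We call such an $F_k$ an *empirical risk*.

### 3.1 Dual problem

The dual of (1) is

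$$\min_{\mathbf V}\Big\{D(\mathbf V)=F^*(-\mathbf V)+\frac1{2\nu}\sum_{j=1}^d\big[\|\mathbf V_{j\cdot}\|-\tau\big]_+^2\Big\},\tag{2}$$

and its value is $-P_\star$. We write $\epsilon_D(\mathbf V)=D(\mathbf V)+P_\star$. Every dual solution has the form

$$\mathbf V_\star=\mathbf U_\star+\nu\mathbf W_\star\in-\partial F(\mathbf W_\star),\qquad \mathbf U_\star\in\tau\,\partial\|\mathbf W_\star\|_{2,1}.\tag{3}$$

The rows of $\mathbf U_\star$ are the projections of the rows of $\mathbf V_\star$ onto the ball of radius $\tau$. Strong convexity of the regularizer gives

$$\frac\nu2\|\mathbf W-\mathbf W_\star\|^2\le P(\mathbf W)-P_\star,\qquad \frac\nu2\big\|\nu^{-1}\mathrm{shr}_\tau(\mathbf V)-\mathbf W_\star\big\|^2\le\epsilon_D(\mathbf V).\tag{4}$$

**Definition 1** An instance of (1) is *$G$-bounded* if it has a dual solution with $\|\mathbf V_\star\|\le G$.

An instance is $G$-bounded whenever $F$ is $G$-Lipschitz. For empirical risks, the columns of $\mathbf V$ are $\mathbf X^k\boldsymbol\alpha^k/n$, where $\mathbf X^k$ is the data matrix of task $k$ and $\boldsymbol\alpha^k$ its vector of dual variables. With $L$-Lipschitz losses one can therefore take $G^2=L^2\sigma_{\max}/n$, where $\sigma_{\max}$ is the largest squared spectral norm of the $\mathbf X^k$. In our notation, the proof of Theorem 2 of Zhou et al. (2020) bounds the dual suboptimality of their method by

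$$\frac4{(T+2)^2}\Big(\epsilon_D(\mathbf 0)+\frac{G^2}{2\nu}\Big),$$

where the first term is the initial suboptimality, measured there in the variables $\boldsymbol\alpha$.

### 3.2 Communication model

**Definition 2** A *$(T,B)$-protocol* has $T$ rounds. In each round the master sends arbitrary messages to the workers, and then every worker sends $B$ bits to the master. After a last message from the master, worker $k$ outputs column $k$ of a matrix $\widehat{\mathbf W}$. Shared randomness and unlimited local computation are allowed.

Both of our bounds are expressed through

$$\mathscr E=\frac{\min\{G^2,\tau^2d\}}{\nu}\cdot\frac{\min\{\sqrt K,T\}}{T^3}.\tag{5}$$

Substituting $\mathbf W=(\tau/\nu)\mathbf W'$ and dividing (1) by $\tau^2/\nu$ reduces the problem to $\tau=\nu=1$. This divides $G$ by $\tau$ and any smoothness constant by $\nu$. The algorithm, the construction and all proofs use this normalization. The theorems are stated in the original units.

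## 4 Distributed optimization with growing weights

We average the iterates with weights $a_t=A_t-A_{t-1}$, where $A_t=t^4$. With these weights, acceleration requires the norm of each row to be smoothed at a scale $H$ of order $T^2$. Smoothing all rows at this scale costs an error of order $H/A_T=1/T^2$.

Our method gives each feature its own scale, which starts small and never decreases. A feature reaches the scale $T^2$ only when its dual row comes within order $\sqrt K/T$ of the unit sphere. There, the cost of smoothing is smaller by the factor $\sqrt K/T$. Until then, the averaged dual row stays inside the unit ball, where the second term of (2) vanishes and a small scale is enough.

Let $\ell=\min\{100\sqrt K,T\}$, $H_0=225\ell^2$ and $H_{\max}=225T^2$. For $H>0$ and $\mathbf s\in\mathbb R^K$, define

$$\theta(H)=\begin{cases}\big[1-\sqrt{H_0/H}\big]_+,&H<H_{\max},\\1,&H\ge H_{\max},\end{cases}\qquad \mathrm{up}(H,\mathbf s)=\min\{H'\ge H:\|\mathbf s\|\le H'\theta(H')\}.\tag{6}$$

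The minimum exists because $H\theta(H)$ is nondecreasing, right-continuous and unbounded.

The master treats the features separately, so we fix one and omit its index. After round $t-1$, its state consists of $\mathbf s_{t-1},\mathbf z_{t-1}\in\mathbb R^K$ and a scale $H_{t-1}$. For $t\ge2$, the master predicts the next row of the weight matrix by a solution $\mathbf p$ of

$$\widetilde H_t=\mathrm{up}(H_{t-1},\mathbf s_{t-1}+a_t\mathbf p),\qquad \mathbf c=\frac{\mathbf s_{t-1}+a_t\mathbf p}{\widetilde H_t},\qquad \mathbf p=\frac{\mathrm{shr}_{A_t}(\mathbf z_{t-1}+\mathbf s_{t-1}+a_t\mathbf c)}{A_{t-1}}.\tag{7}$$

By Lemma 2 below, $\mathbf c$ is a bounded continuous function of $\mathbf p$, so a solution exists by Brouwer's theorem. The master broadcasts the scales $\widetilde H_{t,j}$ of all features $j$. Worker $k$ then computes

$$\mathbf w_t^k=\operatorname*{argmin}_{\mathbf w\in\mathbb R^d}\ F_k(\mathbf w)+\frac12\|\mathbf w\|^2+\sum_{j=1}^d\frac{\widetilde H_{t,j}}{a_t}\,\mathrm{hub}\Big(\frac{\sum_{i<t}a_i(\mathbf w_i^k)_j+a_tw_j}{\widetilde H_{t,j}}\Big).\tag{8}$$

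Let $\mathbf W_t$ be the matrix of these messages, and let $\mathbf w_t\in\mathbb R^K$ be its row for our feature. The state becomes

$$\mathbf s_t=\mathbf s_{t-1}+a_t\mathbf w_t,\quad \mathbf u_t=\mathrm{clip}(\mathbf s_t/\widetilde H_t),\quad \mathbf z_t=\mathbf z_{t-1}+a_t\mathbf u_t,\quad H_t=\mathrm{up}(\widetilde H_t,\mathbf s_t).\tag{9}$$

Let $\mathbf U_t$ have the rows $\mathbf u_t$, and put $\mathbf V_t=\mathbf W_t+\mathbf U_t$.

**Algorithm 1** Distributed optimization for (1) with growing weights

1. In round 1, worker $k$ sends $\mathbf w_1^k=\operatorname{argmin}_{\mathbf w}F_k(\mathbf w)+\frac12\|\mathbf w\|^2$.
2. For each feature, set $\mathbf s_1=\mathbf w_1$, $\mathbf u_1=\mathbf z_1=\mathbf 0$ and $H_1=\mathrm{up}(H_0,\mathbf s_1)$.
3. For $t=2,\dots,T$:
   - the master solves (7) for each feature and broadcasts the scales;
   - the workers solve (8) in parallel and send the solutions;
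   - the master updates each feature via (9).
4. Output $\overline{\mathbf W}=A_T^{-1}\sum_ta_t\mathbf W_t$ and $\overline{\mathbf V}=A_T^{-1}\sum_ta_t\mathbf V_t$.

**Remark 1** The method needs $T$, but it does not need $G$ or any other information about the losses. It sends $d$ numbers in each direction per worker and round, and all workers receive the same numbers.

## 5 Convergence analysis

As in Zhou et al. (2020), we assume that the local subproblems are solved exactly. The proofs for this section are in "Appendix A". The analysis uses the following smoothed norm:

$$\Phi_H(\mathbf s)=\min_{H'\ge H}\Big\{\frac{\|\mathbf s\|^2}{2H'}+\frac12\int_0^{H'}\theta(x)^2\,dx\Big\}.$$

**Lemma 2** *Let $H\ge H_0$.*

*(a) The minimum is attained at $\widetilde H=\mathrm{up}(H,\mathbf s)$. The function $\Phi_H$ is convex and continuously differentiable, with $\nabla\Phi_H(\mathbf s)=\mathbf s/\widetilde H$ and $\|\nabla\Phi_H\|\le1$.*

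*(b) For every $\mathbf r$, $\ \Phi_H(\mathbf s+\mathbf r)\le\Phi_H(\mathbf s)+\langle\nabla\Phi_H(\mathbf s),\mathbf r\rangle+\min\{\|\mathbf r\|^2/(2H),\,2\|\mathbf r\|\}$.*

*(c) If $\|\mathbf u\|\le1$, then $\Phi_H(\mathbf s)\ge\langle\mathbf s,\mathbf u\rangle-450\,\ell T\|\mathbf u\|^2$.*

The next two lemmas concern a single feature and hold for an arbitrary sequence of messages. The first shows that a feature with a small scale has enough dual slack to absorb any next message.

**Lemma 3** *If $1\le t<T$ and $H_t<225t^2$, then $\|\mathbf z_t\|+\|\mathbf s_t\|+5\sqrt K\,a_{t+1}\le A_t$.*

Features with a large scale are handled by the prediction (7). Combining the two cases gives the following inequality, in which $\mathbf v_t,\overline{\mathbf w},\overline{\mathbf v}$ are the rows of $\mathbf V_t,\overline{\mathbf W},\overline{\mathbf V}$.

**Lemma 4** *Let $\gamma=450\ell/T^3$. For every $\mathbf u$ with $\|\mathbf u\|\le1$,*

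$$\frac1{A_T}\sum_{t=1}^Ta_t\langle\mathbf w_t,\mathbf v_t\rangle\ \ge\ \langle\overline{\mathbf w},\mathbf u\rangle+\frac12\|\overline{\mathbf w}\|^2+\frac12\big[\|\overline{\mathbf v}\|-1\big]_+^2-\gamma\|\mathbf u\|^2.\tag{10}$$

In normalized units, let $\widehat{\mathbf W}=\mathrm{shr}_{2\gamma}(\overline{\mathbf W})$ if $G^2\le d$, and $\widehat{\mathbf W}=\overline{\mathbf W}$ otherwise. Summing (10) over the features yields the convergence rate.

**Theorem 1** *On every $G$-bounded instance, $T$ rounds of Algorithm 1 with exact local solves give*

$$\epsilon_D(\overline{\mathbf V})+\frac\nu2\|\overline{\mathbf W}-\mathbf W_\star\|^2\le C_1\mathscr E,\qquad C_1=45000.$$

*Furthermore, if $F$ is $G$-Lipschitz, the duality gap satisfies $P(\widehat{\mathbf W})+D(\overline{\mathbf V})\le C_1\mathscr E$.*

For empirical risks with $L$-Lipschitz losses, the duality gap is therefore

$$O\Big(\frac{\sqrt K\,L^2\sigma_{\max}}{(1-\rho)\lambda n\,T^3}\Big).$$

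We have not optimized the constant, and the theorem makes no claim about speed for small $T$.

## 6 A matching lower bound via decoy features

In the hard instance, each task has many equally good sparse models, and one of them is common to all tasks. The features of the common model can be discovered only one layer per round. Any other model of a task uses some decoy features that the other tasks can rarely use, and the $\ell_{2,1}$-norm charges for them. The proofs for this section are in "Appendix B".

**Parameters:** Let $h=2T$. If $K>h^2$, we set $F_k=0$ for $k>h^2$. These columns of $\mathbf W_\star$ vanish, and $\mathscr E$ does not change when $K$ is replaced by $h^2$. We may thus assume $2\le K\le h^2$. Put

$$N=\lceil100h\sqrt K\rceil,\qquad M=10^4T^2K^2B,\qquad m=\Big\lfloor\frac{\min\{d,G^2/4\}}{hN}\Big\rfloor,$$

and assume that

$$m\ge900\,(h/\sqrt K)\ln M.\tag{11}$$

Note that $K/N\le1/100$. We use $d_1=hmN$ features, and the losses ignore all others. These features form $hm$ *cells* $(t,r)\in[h]\times[m]$ of $N$ features each, and $t$ is the *level* of the cell. A *word* chooses one symbol of $[N]$ in each cell. We identify it with its indicator vector in $\{0,1\}^{d_1}$.

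Fix codewords $\omega_1,\dots,\omega_M\in\{0,1\}^m$ that are closed under complement and have pairwise Hamming distance at least $m/4$. To obtain them, take $M/2$ random strings and their complements. By Hoeffding's inequality, this fails with probability at most $M^2e^{-m/8}<1$.

**Trees:** A *tree* is a complete $M$-ary tree of depth $h$ in which each internal node carries a table $Q\in[N]^{m\times\{0,1\}}$. A path $\pi=(i_1,\dots,i_h)$ spells a word. Its symbol in cell $(t,r)$ is $Q(r,\omega_{i_t}(r))$, where $Q$ is the table at node $(i_1,\dots,i_{t-1})$.

The distribution $\mathscr D_h$ is defined as follows. Draw a uniform *target* word $\boldsymbol\chi_\circ$. Independently for each task $k$, draw a tree with uniform entries and a uniform *hidden path* $\pi^k$. Then overwrite the entries read by $\pi^k$ so that this path spells $\boldsymbol\chi_\circ$. Worker $k$ receives only its tree. We write $\boldsymbol\chi^k(\pi)$ for the word that $\pi$ spells in that tree.

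**Local objectives:** Let $\xi=1/(3000h)$, let $\mathscr C_k$ be the convex hull of the vectors $\xi\boldsymbol\chi^k(\pi)$, and set

$$F_k(\mathbf w)=-K^{-1/2}\langle\mathbf 1,\mathbf w\rangle+\Pi_k(\mathbf w).$$

Here $\Pi_k$ is any convex function, determined by the tree of worker $k$, such that

$$\Pi_k=0\text{ on }\mathscr C_k,\qquad \Pi_k(\mathbf w)\ge3\sqrt{hm}\,\mathrm{dist}(\mathbf w,\mathscr C_k)-\frac{\xi^2hm}2.\tag{12}$$

The following lemma provides a dual certificate that separates the target from the words of all other paths.

**Lemma 5** *On an event $\mathscr G$ of probability at least $0.99$, there are $\mathbf e^1,\dots,\mathbf e^K\in\mathbb R^{d_1}$ such that*

*(a) the matrix with columns $K^{-1/2}\mathbf 1+\mathbf e^k$ has rows of norm one;*

*(b) $\|\mathbf e^k\|^2\le2hm$ and $\langle\mathbf e^k,\boldsymbol\chi_\circ\rangle=0$ for all $k$;*

*(c) $\langle\mathbf e^k,\boldsymbol\chi^k(\pi)\rangle\ge m/25$ for all $k$ and all $\pi\ne\pi^k$.*

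Let $\mathbf W_\circ$ be the matrix whose columns all equal $\xi\boldsymbol\chi_\circ$, so that $\|\mathbf W_\circ\|^2=\xi^2Khm$. The certificate forces the optimum to lie near it.

**Lemma 6** *On $\mathscr G$, it holds that $\|\mathbf W_\star-\mathbf W_\circ\|\le0.13\,\|\mathbf W_\circ\|$.*

On the other hand, $T$ rounds are not enough to find the second half of the target.

**Lemma 7** *Suppose that a $(T,B)$-protocol is run on $\mathscr D_{2T}$, and each worker then guesses the target symbol in every cell of the last $T$ levels. The expected fraction of wrong guesses is at least $0.48$.*

These lemmas give the lower bound.

**Theorem 2** *There are absolute constants $c,C_2>0$ with the following property. Let $K\ge2$, let $T,B\ge1$, and assume*

$$\min\{d,G^2/\tau^2\}\ge C_2T^3\log(2BT).\tag{13}$$

*For every $(T,B)$-protocol there is a $G$-bounded instance on which $\nu\,\mathbb E\|\widehat{\mathbf W}-\mathbf W_\star\|^2\ge c\,\mathscr E$. The instance can be chosen of either of two types:*

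*(a) $F$ is convex, $G$-Lipschitz and $C_2\nu T^2$-smooth;*

*(b) every $F_k$ is an empirical risk with the shifted hinge losses $f_{ki}(z)=[z-y_i^k]_+$.*

By (4), the same lower bound holds, up to a factor of two, for the primal suboptimality and the duality gap. It also holds for the suboptimality of any dual point known to the master. Algorithm 1 tolerates rounding of its messages, so the two theorems match within one model.

**Corollary 1** *Assume $K\ge2$, (13), and $B\ge C_3d\log(dKTG/\tau)$ for a large absolute constant $C_3$. Among $(T,B)$-protocols, the minimax value of $\nu\,\mathbb E\|\widehat{\mathbf W}-\mathbf W_\star\|^2$ over $G$-bounded instances is $\Theta(\mathscr E)$. So is the minimax value of $\mathbb EP(\widehat{\mathbf W})-P_\star$ over instances with a convex $G$-Lipschitz $F$.*

**Remark 2** The proof shows that $\mathbb E\|\widehat{\mathbf W}-\mathbf W_\star\|\ge\|\mathbf W_\star\|/12$. For type (a), the ratio $\kappa$ of the smoothness constant to $\nu$ is $O(T^2)$. Hence, for general smooth convex objectives and under (13), $\Omega(\sqrt\kappa)$ rounds are needed to reduce the initial distance by a factor larger than 12.

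**Remark 3** The rate is tight in terms of $G$, the norm of the dual solution or the Lipschitz constant of $F$. The instances of type (a) are not given as empirical risks. Those of type (b) may have very many training instances of large norm, so that $L^2\sigma_{\max}/n$ is much larger than $G^2$. We do not prove tightness in terms of $L^2\sigma_{\max}/n$, or for small samples.

## 7 Conclusion

We have determined the optimal rate for distributed MTL with $\ell_{2,1}$ and Frobenius regularization, for $G$-bounded instances in the high-dimensional regime (13). The $1/T^2$ rate cannot be improved while $T\le\sqrt K$. Beyond this point it improves to $\sqrt K/T^3$, and no protocol does better. The lower bound for small samples and the effect of inexact local solvers remain open.

## Appendix A: Convergence analysis

### A.1 Proof of Lemma 2

*Proof* The expression minimized in $\Phi_H$ is jointly convex in $(\mathbf s,H')$, because $\theta$ is nonnegative and nondecreasing. Hence $\Phi_H$ is convex. The right derivative of this expression in $H'$ is $\frac12(\theta(H')^2-\|\mathbf s\|^2/H'^2)$. It is nonnegative exactly when $\|\mathbf s\|\le H'\theta(H')$, so $\widetilde H$ is a minimizer.

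Keeping $H'=\widetilde H$ at the point $\mathbf s+\mathbf r$ gives

$$\Phi_H(\mathbf s+\mathbf r)\le\Phi_H(\mathbf s)+\langle\mathbf s/\widetilde H,\mathbf r\rangle+\|\mathbf r\|^2/(2H).$$

Thus $\mathbf s/\widetilde H$ is the only subgradient at $\mathbf s$, and its norm is at most $\theta(\widetilde H)\le1$. This proves (a) and the first bound in (b). The second bound in (b) holds because $\Phi_H$ is 1-Lipschitz.

For (c), use $\|\mathbf s\|^2/(2\widetilde H)\ge\langle\mathbf s,\mathbf u\rangle-\widetilde H\|\mathbf u\|^2/2$ and $\|\mathbf u\|\le1$ to obtain

$$\Phi_H(\mathbf s)\ge\langle\mathbf s,\mathbf u\rangle-\frac{\|\mathbf u\|^2}2\int_0^{\widetilde H}(1-\theta(x)^2)\,dx\ge\langle\mathbf s,\mathbf u\rangle-\|\mathbf u\|^2\int_0^{H_{\max}}\sqrt{H_0/x}\,dx.$$

The last integral equals $2\sqrt{H_0H_{\max}}=450\ell T$. □

### A.2 Proof of Lemma 3

*Proof* Since $H_0\le H_t<225t^2$, we have $\ell<t<T$. Therefore $\ell=100\sqrt K$ and $t>100$. For $0\le i\le t$ let $b_i=\sqrt{H_0/H_i}\le1$, and for $i\ge1$ let $\Delta_i=b_{i-1}-b_i\ge0$. Then $\theta(H_i)=1-b_i$ and $tb_t>100\sqrt K$.

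By (6) and (9), and trivially for $i=1$,

$$\|\mathbf u_i\|\le\min\Big\{(1-b_i)\frac{H_i}{H_{i-1}},\ 5\sqrt K\Big\}.$$

Bound this minimum by the convex combination that puts weight $H_{i-1}/H_i=b_i^2/b_{i-1}^2$ on the first term. Since $1-b_i^2/b_{i-1}^2\le2\Delta_i/b_{i-1}$, we get

$$1-\|\mathbf u_i\|\ge b_i-10\sqrt K\,\frac{\Delta_i}{b_{i-1}}\ge b_{i-1}-11\sqrt K\,\frac{\Delta_i}{b_{i-1}}.$$

Summation by parts gives $\sum_{i\le t}a_ib_{i-1}=A_tb_t+\sum_{i\le t}A_i\Delta_i$. Together with $a_i\le4i^3$, this yields

$$A_t-\|\mathbf z_t\|\ge\sum_{i\le t}a_i(1-\|\mathbf u_i\|)\ge t^4b_t+\sum_{i\le t}\Delta_i\Big(i^4-\frac{44\sqrt K}{b_{i-1}}\,i^3\Big).$$

We have $x^4-yx^3\ge-y^4$ for $x,y\ge0$, and $\sum_{i\le t}\Delta_i/b_{i-1}^4\le\int_{b_t}^1b^{-4}\,db\le1/(3b_t^3)$. Hence

$$A_t-\|\mathbf z_t\|\ge t^4b_t\Big(1-\frac13\Big(\frac{44\sqrt K}{tb_t}\Big)^4\Big)\ge0.98\,t^4b_t\ge98\sqrt K\,t^3.$$

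Finally, $\|\mathbf s_t\|\le H_t<225t^2<3t^3$ and $a_{t+1}\le15t^3$. Thus $\|\mathbf s_t\|+5\sqrt Ka_{t+1}\le78\sqrt Kt^3$. □

### A.3 Proof of Lemma 4

*Proof* Define

$$q_t(\mathbf y)=\sum_{i\le t}a_i\Big(\langle\mathbf u_i,\mathbf y\rangle-\|\mathbf y\|-\frac12\|\mathbf y-\mathbf w_i\|^2\Big),$$

$$\psi_t=\max_{\mathbf y}q_t(\mathbf y)=\frac{[\|\mathbf z_t+\mathbf s_t\|-A_t]_+^2}{2A_t}-\frac12\sum_{i\le t}a_i\|\mathbf w_i\|^2.$$

We prove by induction that

$$\Phi_{H_t}(\mathbf s_t)+\psi_t\le\sum_{i\le t}a_i\langle\mathbf w_i,\mathbf u_i\rangle.\tag{14}$$

For $t=1$, we have $\Phi_{H_0}(\mathbf 0)=0$ and $\|\nabla\Phi_{H_0}(\mathbf s)\|\le\min\{\|\mathbf s\|,1\}$. Hence

$$\Phi_{H_1}(\mathbf s_1)=\Phi_{H_0}(\mathbf w_1)\le\int_0^{\|\mathbf w_1\|}\min\{x,1\}\,dx=-\psi_1,$$

which is (14) because $\mathbf u_1=\mathbf 0$.

Now let $t\ge2$. Write $a=a_t$ and $\widetilde H=\widetilde H_t$, and take $\mathbf p,\mathbf c$ from (7). Put

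$$\boldsymbol\delta=a(\mathbf w_t-\mathbf p)/\widetilde H,\qquad J=\widetilde H\langle\boldsymbol\delta,\mathbf u_t-\mathbf c\rangle=a\langle\mathbf w_t-\mathbf p,\mathbf u_t-\mathbf c\rangle.$$

We have $\mathbf u_t=\mathrm{clip}(\mathbf c+\boldsymbol\delta)$ and $\|\mathbf c\|\le1$. So the $k$th entry of $\mathbf u_t-\mathbf c$ has the sign of $\delta_k$, and its magnitude lies between $\min\{|\delta_k|,4\}$ and $|\delta_k|$. Using $|\delta_k|\le\|\boldsymbol\delta\|$, we obtain

$$J\ge\widetilde H\min\{\|\boldsymbol\delta\|^2,4\|\boldsymbol\delta\|\},\qquad J\ge\widetilde H\|\mathbf u_t-\mathbf c\|^2.\tag{15}$$

**Change in $\Phi$.** Let $\mathbf s'=\mathbf s_{t-1}+a\mathbf p$. By Lemma 2(a), $\Phi_{H_{t-1}}$ and $\Phi_{\widetilde H}$ have the same value and the same gradient $\mathbf c$ at $\mathbf s'$. Convexity of the former gives

$$\Phi_{\widetilde H}(\mathbf s')\le\Phi_{H_{t-1}}(\mathbf s_{t-1})+a\langle\mathbf c,\mathbf p\rangle.$$

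Moreover, $\mathbf s_t=\mathbf s'+\widetilde H\boldsymbol\delta$ and $\Phi_{H_t}(\mathbf s_t)=\Phi_{\widetilde H}(\mathbf s_t)$. Lemma 2(b) and (15) then imply

$$\Phi_{H_t}(\mathbf s_t)\le\Phi_{H_{t-1}}(\mathbf s_{t-1})+a\langle\mathbf c,\mathbf w_t\rangle+J/2.\tag{16}$$

**Change in $\psi$.** Let

$$\zeta(\mathbf x)=\max_{\mathbf y}\big\{q_{t-1}(\mathbf y)+a\langle\mathbf x,\mathbf y\rangle-a\|\mathbf y\|\big\}=\frac{[\|\mathbf z_{t-1}+\mathbf s_{t-1}+a\mathbf x\|-A_t]_+^2}{2A_{t-1}}-\frac12\sum_{i<t}a_i\|\mathbf w_i\|^2.$$

The first expression shows that $\psi_t\le\zeta(\mathbf u_t)$ and $\zeta(\mathbf c)\le\psi_{t-1}$. The second shows that $\zeta$ is $(a^2/A_{t-1})$-smooth and that $\nabla\zeta(\mathbf c)=a\mathbf p$. We claim that

$$\psi_t\le\psi_{t-1}+a\langle\mathbf p,\mathbf u_t-\mathbf c\rangle+J/2.\tag{17}$$

Case 1: $H_{t-1}\ge225(t-1)^2$. Since $a\le15(t-1)^3$, we have $a^2/A_{t-1}\le H_{t-1}\le\widetilde H$. The claim follows from smoothness and (15).

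Case 2: $H_{t-1}<225(t-1)^2$. By Lemma 3, the bracket in $\zeta(\mathbf x)$ vanishes whenever $\|\mathbf x\|\le5\sqrt K$. Hence $\mathbf p=\mathbf 0$ and $\zeta(\mathbf u_t)=\zeta(\mathbf c)$. The claim follows from $J\ge0$.

The increments in (16) and (17) add up to

$$a\langle\mathbf c,\mathbf w_t\rangle+a\langle\mathbf p,\mathbf u_t-\mathbf c\rangle+J=a\langle\mathbf w_t,\mathbf u_t\rangle,$$

which proves (14).

Finally, take $t=T$ in (14), add $\sum_ia_i\|\mathbf w_i\|^2$ to both sides and divide by $A_T$. Use $\mathbf s_T=A_T\overline{\mathbf w}$, $\mathbf z_T+\mathbf s_T=A_T\overline{\mathbf v}$, the inequality $\sum_ia_i\|\mathbf w_i\|^2\ge A_T\|\overline{\mathbf w}\|^2$, and Lemma 2(c). This gives (10). □

### A.4 Proof of Theorem 1

*Proof* The optimality conditions of the local subproblems state that $-\mathbf V_t\in\partial F(\mathbf W_t)$. Thus $F(\mathbf W_t)+F^*(-\mathbf V_t)=-\langle\mathbf W_t,\mathbf V_t\rangle$, and by convexity

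$$F(\overline{\mathbf W})+F^*(-\overline{\mathbf V})\le-\frac1{A_T}\sum_ta_t\langle\mathbf W_t,\mathbf V_t\rangle.$$

Summing (10) over the features, we find that every $\mathbf U$ with rows in the unit ball satisfies

$$F(\overline{\mathbf W})+\langle\overline{\mathbf W},\mathbf U\rangle+\frac12\|\overline{\mathbf W}\|^2+D(\overline{\mathbf V})\le\gamma\|\mathbf U\|^2.\tag{18}$$

Take $\mathbf U=\mathbf U_\star$. By (3), the function $F(\mathbf W)+\langle\mathbf W,\mathbf U_\star\rangle+\frac12\|\mathbf W\|^2$ is minimized at $\mathbf W_\star$ with value $P_\star$, and it is 1-strongly convex. Therefore

$$\epsilon_D(\overline{\mathbf V})+\frac12\|\overline{\mathbf W}-\mathbf W_\star\|^2\le\gamma\min\{G^2,d\}\le C_1\mathscr E.$$

For the duality gap, taking $\mathbf U\in\partial\|\overline{\mathbf W}\|_{2,1}$ gives $P(\overline{\mathbf W})+D(\overline{\mathbf V})\le\gamma d$. This settles the case $G^2>d$.

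Otherwise, take $\mathbf U=(\overline{\mathbf W}-\widehat{\mathbf W})/(2\gamma)$. Its rows lie in the unit ball, and $\langle\overline{\mathbf W},\mathbf U\rangle=\|\widehat{\mathbf W}\|_{2,1}+2\gamma\|\mathbf U\|^2$. Also $\|\widehat{\mathbf W}\|\le\|\overline{\mathbf W}\|$ and $F(\widehat{\mathbf W})\le F(\overline{\mathbf W})+2\gamma G\|\mathbf U\|$. By (18),

$$P(\widehat{\mathbf W})+D(\overline{\mathbf V})\le2\gamma G\|\mathbf U\|-\gamma\|\mathbf U\|^2\le\gamma G^2.\qquad\square$$

## Appendix B: Lower bound

### B.1 Proof of Lemma 5

*Proof* Condition on the target and the hidden paths. In cell $(t,r)$, the path $\pi^k$ reads one of the two entries in row $r$ of its level-$t$ table. Call the other entry the *decoy* of task $k$ in that cell. All decoys are independent and uniform. A decoy is *private* if it differs from the target symbol and from the decoys of the other tasks in its cell.

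At a feature that is a private decoy of task $k$, set $\mathbf e^k$ to $1-K^{-1/2}$ and every other $\mathbf e^{k'}$ to $-K^{-1/2}$. Set all remaining entries to zero. Property (a) is immediate. Each cell contributes at most $1+(K-1)/K$ to $\|\mathbf e^k\|^2$, and no target symbol is a private decoy. This gives (b).

A decoy fails to be private with probability at most $K/N\le1/100$, independently across cells. By Lemma 1(a), except with probability $Khe^{-m/300}$, every task has at most $m/50$ non-private decoys on every level.

Now condition on the decoys as well. Let $\pi\ne\pi^k$ first differ from $\pi^k$ at step $t$. On the levels after $t$, the path $\pi$ reads tables that lie off the hidden path, so its symbols there are independent and uniform. Each cell has at most $K$ private decoys. The expected number of these symbols that are private decoys is thus at most $hmK/N\le m\sqrt K/100$. By Lemma 1(a), except with probability $KM^he^{-m\sqrt K/300}$, this number is at most $m\sqrt K/50$ for all $k$ and $\pi$.

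By (11), the two failure probabilities sum to at most $KhM^{-3}+KM^{-2h}<0.01$. Let $\mathscr G$ be the event that neither failure occurs.

Before level $t$, the word of $\pi$ agrees with the target. On level $t$, each of its symbols is the target symbol or the decoy of task $k$, and it reads the decoy in at least $m/4$ cells. The vector $\mathbf e^k$ vanishes at the non-private decoys of task $k$. Hence, on $\mathscr G$,

$$\langle\mathbf e^k,\boldsymbol\chi^k(\pi)\rangle\ge\Big(1-\frac1{\sqrt2}\Big)\Big(\frac m4-\frac m{50}\Big)-\frac1{\sqrt K}\cdot\frac{m\sqrt K}{50}\ge\frac m{25}.\qquad\square$$

### B.2 Proof of Lemma 6

*Proof* At $\mathbf W_\circ$, the linear terms cancel the $\ell_{2,1}$-norm and all $\Pi_k$ vanish. Thus $P_\star\le P(\mathbf W_\circ)=\xi^2Khm/2$. By Lemma 5(a), $\|\mathbf W_\star\|_{2,1}\ge\sum_k\langle K^{-1/2}\mathbf 1+\mathbf e^k,\mathbf w_\star^k\rangle$, and so

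$$P_\star\ge\sum_k\big(\langle\mathbf e^k,\mathbf w_\star^k\rangle+\Pi_k(\mathbf w_\star^k)\big).$$

Let $r_k=\mathrm{dist}(\mathbf w_\star^k,\mathscr C_k)$. Write the nearest point of $\mathscr C_k$ as a convex combination over paths, and let $p_k$ be the total weight of the paths other than $\pi^k$. By Lemma 5(b) and (c),

$$\langle\mathbf e^k,\mathbf w_\star^k\rangle\ge\xi mp_k/25-\sqrt{2hm}\,r_k.$$

Combining these inequalities with (12), we obtain

$$\sum_k\Big(\frac{\xi mp_k}{25}+\sqrt{hm}\,r_k\Big)\le\xi^2Khm.$$

It follows that $\sum_kp_k^2\le\sum_kp_k\le25\xi hK=K/120$. Since $\sqrt K\le h$, it also follows that $\sum_kr_k\le\xi\sqrt K\,\|\mathbf W_\circ\|\le\|\mathbf W_\circ\|/3000$.

Any two words are at distance at most $\sqrt{2hm}$, so $\|\mathbf w_\star^k-\xi\boldsymbol\chi_\circ\|\le r_k+p_k\xi\sqrt{2hm}$. Therefore

$$\|\mathbf W_\star-\mathbf W_\circ\|\le\Big(\frac1{3000}+\frac1{\sqrt{60}}\Big)\|\mathbf W_\circ\|\le0.13\,\|\mathbf W_\circ\|.\qquad\square$$

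### B.3 Proof of Lemma 7

*Proof* We may assume that the master forwards all messages to all workers. Keep $K,M,N,m$ fixed. For $0\le s\le T$, let $\beta_s$ be the largest expected fraction of correct guesses on the last $T$ levels that an $(s,B)$-protocol achieves on $\mathscr D_{s+T}$. By averaging, it is attained by a deterministic protocol.

**No communication.** Given $\pi^k$, the tree of worker $k$ is uniform, because the target is uniform. The tree is therefore independent of $\pi^k$. Fix the tree and the first $t-1$ steps of $\pi^k$. Since the code is closed under complement, the target symbol in cell $(t,r)$ is each of two table entries with probability $1/2$. These entries coincide with probability $1/N$. Hence $\beta_0\le1/2+1/(2N)$.

**Eliminating a round.** Let $s\ge1$ and fix an optimal deterministic protocol. The tree of worker $k$ consists of a root table $Q^k$ and subtrees $\mathscr T_1^k,\dots,\mathscr T_M^k$. Let $i^k$ be the first step of $\pi^k$, and let $\Omega=(Q^k,i^k)_{k\in[K]}$.

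The subtrees $\mathscr T^k_{i^k}$, together with the remaining levels of the target, form an instance $\mathscr I$ with law $\mathscr D_{s+T-1}$ that is independent of $\Omega$. Given $(\Omega,\mathscr I)$, all other subtrees are independent and uniform.

Let $Y^k$ be the first message of worker $k$. The variables $Q^k,\mathscr T_1^k,\dots,\mathscr T_M^k,i^k$ are mutually independent, and $Y^k$ is a function of the tree. The chain rule for mutual information gives

$$\frac1M\sum_{i=1}^MI(Y^k;\mathscr T_i^k\mid Q^k)\le\frac1M\,I(Y^k;\mathscr T_1^k,\dots,\mathscr T_M^k\mid Q^k)\le\frac{B\ln2}M.$$

The left side is the expected divergence of the law of $Y^k$ given $(Q^k,i^k,\mathscr T^k_{i^k})$ from its law given $Q^k$ alone. By Lemma 1(b) and Jensen's inequality, the expected total variation distance between these laws is at most $\sqrt{B/M}$.

We now build an $(s-1,B)$-protocol for $\mathscr I$. With shared randomness, the workers sample $\Omega$ and then sample each $Y^k$ independently from its law given $Q^k$. Worker $k$ places its input at child $i^k$. It privately samples its other subtrees, uniformly among the choices for which its first message is $Y^k$, and arbitrarily if there is no such choice. The workers then run the remaining $s-1$ rounds.

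In the original experiment, given $(\Omega,\mathscr I)$, the messages $Y^k$ are independent, each with its law given $(Q^k,i^k,\mathscr T^k_{i^k})$. Given the messages as well, the other subtrees are independent across workers and have the law used in the simulation. The two experiments therefore differ by at most $K\sqrt{B/M}=1/(100T)$ in total variation.

Thus $\beta_s\le\beta_{s-1}+1/(100T)$, and $\beta_T\le1/2+1/(2N)+1/100\le0.52$. □

### B.4 Proof of Theorem 2

*Proof* Since $K\le h^2$, we have $\ln M=O(\log(2BT))$. Also $hN\le101h^2\sqrt K$. For large $C_2$, assumption (13) therefore implies (11), and $d_1\ge\frac12\min\{d,G^2/4\}$.

**Type (a).** Take the Moreau envelope

$$\Pi_k(\mathbf w)=\min_{\mathbf y}\Big\{3\sqrt{hm}\,\mathrm{dist}(\mathbf y,\mathscr C_k)+\frac9{2\xi^2}\|\mathbf w-\mathbf y\|^2\Big\}.$$

It is convex, $3\sqrt{hm}$-Lipschitz and $(9/\xi^2)$-smooth, where $9/\xi^2=O(T^2)$. It satisfies (12), because $3\sqrt{hm}\,x-9x^2/(2\xi^2)\le\xi^2hm/2$ for all $x$. The Lipschitz constant of $F$ is at most $\sqrt{d_1}+3\sqrt{Khm}\le1.3\sqrt{d_1}\le G$.

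**Type (b).** Describe the polytope $\mathscr C_k$ by inequalities $\langle\mathbf x_i,\mathbf w\rangle\le y_i$. By Lemma 1(c), they can be scaled so that $\sum_i[\langle\mathbf x_i,\mathbf w\rangle-y_i]_+\ge3\sqrt{hm}\,\mathrm{dist}(\mathbf w,\mathscr C_k)$. Let $y_0=K^{-1/2}\xi hm$, which is the value of $K^{-1/2}\langle\mathbf 1,\mathbf w\rangle$ on $\mathscr C_k$. Then

$$\Pi_k(\mathbf w)=\big[K^{-1/2}\langle\mathbf 1,\mathbf w\rangle-y_0\big]_++\sum_i[\langle\mathbf x_i,\mathbf w\rangle-y_i]_+$$

satisfies (12), and

$$F_k(\mathbf w)+y_0=\big[y_0-K^{-1/2}\langle\mathbf 1,\mathbf w\rangle\big]_++\sum_i[\langle\mathbf x_i,\mathbf w\rangle-y_i]_+.$$

The additive constant is irrelevant. There are finitely many trees, so we can pad all samples with zero terms to a common size. Multiplying the data and the offsets by $n$ turns each sum into an empirical risk. On $\mathscr G$, (3) and Lemma 6 give $\|\mathbf V_\star\|\le\sqrt{d_1}+1.13\|\mathbf W_\circ\|\le2\sqrt{d_1}\le G$.

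**Error of the protocol.** Run the protocol on $\mathscr D_{2T}$ with either type of objective. In each cell of the last $T$ levels, let worker $k$ guess a symbol at which $\widehat{\mathbf w}^k$ is largest. Let $\phi$ be the fraction of these $Khm/2$ guesses that are wrong.

For a wrong guess, the entries $x$ at the target symbol and $x'$ at the guessed symbol satisfy $x'\ge x$. Hence $(x-\xi)^2+x'^2\ge\xi^2/2$. Summing over the wrong guesses gives

$$\|\widehat{\mathbf W}-\mathbf W_\circ\|\ge\frac{\sqrt\phi}2\|\mathbf W_\circ\|\ge\frac\phi2\|\mathbf W_\circ\|.$$

By Lemmas 5 and 7, $\mathbb E[\phi\mid\mathscr G]\ge0.47$. Lemma 6 now yields

$$\mathbb E\big[\|\widehat{\mathbf W}-\mathbf W_\star\|\ \big|\ \mathscr G\big]\ge(0.235-0.13)\|\mathbf W_\circ\|\ge0.1\,\|\mathbf W_\circ\|.$$

The same bound therefore holds for some fixed instance arising on $\mathscr G$, with the expectation taken over the coins of the protocol. This instance is $G$-bounded. It also satisfies $\|\mathbf W_\star\|\le1.13\|\mathbf W_\circ\|$, which gives Remark 2. By Jensen's inequality,

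$$\mathbb E\|\widehat{\mathbf W}-\mathbf W_\star\|^2\ge\frac{\xi^2Kd_1}{100N}\ge\frac{d_1\sqrt K}{10100\cdot3000^2\,h^3}\ge c\,\mathscr E.\qquad\square$$

### B.5 Proof of Corollary 1

*Proof* The lower bounds follow from Theorem 2 and (4). For the upper bounds, note that $G\ge1$ by (13). Let the workers round $\mathbf W_t$ to a grid point $\mathbf W_t'$ with $\|\mathbf W_t'-\mathbf W_t\|\le\delta\le T^{-3}$. Use the rounded messages in all updates and in the sums over $i<t$ in (8). Primes denote the resulting quantities. Lemma 4 holds for arbitrary messages, so it applies to them.

The exact local solutions satisfy $\mathbf V_t=\mathbf W_t+\mathbf U_t\in-\partial F(\mathbf W_t)$, where $\mathbf U_1=\mathbf 0$ and the rows of the later $\mathbf U_t$ are $\mathrm{clip}((\mathbf s'_{t-1}+a_t\mathbf w_t)/\widetilde H_t)$. Hence $\|\mathbf V_t-\mathbf V_t'\|\le2T^3\delta$. Monotonicity of $\partial F$ and (3) give

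$$\|\mathbf W_t-\mathbf W_\star\|\le\|\mathbf U_t-\mathbf U_\star\|\le6\sqrt{Kd},\qquad\|\mathbf W_\star\|\le G.$$

All these matrices therefore have norm $O(R)$, where $R=G+\sqrt{Kd}$.

Removing the primes changes each side of (10), summed over the features, by $O(RT^3\delta)$. Thus (18) and Theorem 1 hold with this additional error. The outputs computed from $\overline{\mathbf W}'$ are within $\delta$ of those computed from $\overline{\mathbf W}$. This changes the squared distance by $O(R\delta)$. If $F$ is $G$-Lipschitz, it also changes $P$ by $O(R\delta)$.

Choosing $\delta=1/(RT^6)$ makes all additional errors $O(T^{-3})=O(\mathscr E)$. Each entry of a message then needs $O(\log(dKTG))$ bits. □
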